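\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ep}{\epsilon}

\title{Friendship in Team Formation:\\ How the Price of Stability Grows with Team Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study players who form disjoint teams of between $2$ and $k$ members, where a team dissolves when a member leaves. Each player gives weight $\alpha_1>0$ to the rewards of its friends, who are its possible teammates, and weight $\alpha_2\le\alpha_1$ to those of friends of friends. For pairs with equal reward sharing, Anshelevich, Bhardwaj, and Hoefer showed that friendship lowers the price of stability from $2$ to $\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}$. We determine how the worst-case price of stability grows with $k$ for fixed weights. With equal sharing it is
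\[
\max\Big\{\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2},\ \frac{2\alpha_1}{\alpha_1+\alpha_2}\Big\}^{\log_2 k}
\]
up to a factor $O(\log k)$. If the possible teams form a normal hypergraph, the first term disappears and the bound is tight up to a constant, even when rewards are shared arbitrarily. In particular, for $\alpha_1=\alpha_2=\alpha$ every such game has a stable outcome with an $\alpha$ fraction of the optimal welfare, whatever the team sizes and shares. With arbitrary hypergraphs, arbitrary shares, and $\alpha_1<1$, the price of stability is $\Theta(k)$ among games that have a stable outcome. Our bound for equal sharing comes from a new $\ell_p$ potential function. The same function gives existence of pairwise equilibria, and the exact price of stability, in convex contribution games with equal sharing and tight budgets, where previous results required $\alpha_2=0$.
\end{abstract}

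\section{Introduction}

When people are free to choose their collaborators, a new team often forms at the expense of several old ones. Its members gain, their former partners lose, and total welfare can fall. With teams of size $k$ and equal division of rewards, even the best stable outcome can be a factor $k$ from optimal. With unequal division there is no bound at all.

Concern for other people should limit this damage. Anshelevich, Bhardwaj, and Hoefer~\cite{ABH12,ABH17} made this precise for teams of two. In their model a player gives weight $\alpha_d$ to the reward of each player at distance $d$ in a social network, and the best stable matching improves as either $\alpha_1$ or $\alpha_2$ grows. For pairs with equal sharing, however, only a factor of $2$ is at stake. The inefficiency of stable outcomes becomes severe when teams are large, and it is there that one would most like to know whether friendship helps.

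In this paper we answer this question for the two classical families of coalition formation games in which stable outcomes always exist. In the first, any teams may be possible, but rewards are divided equally~\cite{FS88}. In the second, rewards are divided arbitrarily, but the possible teams form a normal hypergraph~\cite{KW82,BGV97}. In both we find the exact exponent with which the price of stability grows in $k$. The answer differs from what pairs suggest. Caring only about direct friends leaves the growth linear, and caring more about them can make it faster. Caring equally about friends and friends of friends gives a constant bound in the second family. In the first family it does not, unless players value others exactly as they value themselves.

\subsection{Team Formation and Contribution Games}
\label{sec:model}

\paragraph{Team Formation}
A game is given by a finite hypergraph $H=(V,E)$. The nodes are players, and each $S\in E$ is a possible \emph{team}, with $2\le |S|\le k$. If $S$ forms, its member $u$ receives a reward $r_S^u\ge0$. We write $r_S=\sum_{u\in S}r_S^u$, and speak of \emph{equal sharing} if $r_S^u=r_S/|S|$ always. A \emph{matching} $M$ is a set of disjoint teams. The reward $R_u$ of player $u$ is its reward in its team in $M$, or $0$ if it has none.

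Two players are adjacent in the social network if some team in $E$ contains both. Fix weights $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$. \emph{We assume $\alpha_1>0$ throughout.} Let $\alpha_{uv}=\alpha_d$ if $u$ and $v$ are at distance $d$, with $\alpha_{uu}=1$ and with $\alpha_{uv}=0$ across components. Player $u$ maximizes its \emph{friendship utility}
\[
U_u=\sum_{v\in V}\alpha_{uv}R_v .
\]
When a team $S\notin M$ deviates, $S$ is added to $M$ and all teams of $M$ that meet $S$ dissolve. The team \emph{blocks} $M$ if this strictly increases the utility of every member of $S$. A matching is \emph{stable} if no team blocks it. For $k=2$ this is the model of~\cite{ABH12}.

The hypergraph is \emph{normal}~\cite{Lov72} if all vertices of the polytope
\[
\Big\{z\in\mathbb R_{\ge0}^E:\ \sum_{S\ni u}z_S\le1\text{ for all }u\in V\Big\}
\]
are integral. Examples are bipartite graphs, families of intervals, and families of connected groups in a tree-shaped organization.

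\paragraph{Contribution Games}
In a convex contribution game~\cite{AH12}, each node of a graph without isolated nodes divides a positive budget among its edges. With equal sharing, both endpoints of edge $e$ receive $f_e(x,y)$, where $x$ and $y$ are their contributions. The function $f_e$ is nondecreasing and convex in each argument, and is zero when either argument is zero. Budgets are \emph{tight} if they must be spent in full. Utilities are defined from rewards as above. A \emph{pairwise equilibrium} is a profile in which no set of one or two players can change strategies so that each of them strictly gains.

\paragraph{Social Welfare and the Price of Stability}
Welfare is the sum of the rewards, so $w(M)=\sum_{S\in M}r_S$. We denote a matching of maximum welfare by $M^*$. The price of stability (resp.\ anarchy) of a game is the ratio of the optimal welfare to that of the best (resp.\ worst) stable outcome. For a class of games we take the supremum over those games that have a stable outcome. Asymptotic notation refers to $k\to\infty$, with constants that may depend on $\alpha_1$ and $\alpha_2$.

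\subsection{Our Results}

For $s\ge2$ define
\[
\theta_s=\frac{\alpha_1+(s-1)\alpha_2}{1+(s-1)\alpha_1},\qquad
\theta_\infty=\frac{\alpha_2}{\alpha_1},\qquad
\gamma_s=\log_2\frac{2}{1+\theta_s}\quad(\text{also for }s=\infty).
\]
The two exponents that matter most are
\[
\gamma_2=\log_2\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}
\qquad\text{and}\qquad
\gamma_\infty=\log_2\frac{2\alpha_1}{\alpha_1+\alpha_2}.
\]
Since $\theta_s$ is the average of $\alpha_1$ and $\theta_\infty$ with weights $1$ and $(s-1)\alpha_1$, every $\gamma_s$ lies between these two. Also, $\gamma_2>\gamma_\infty$ exactly when $\alpha_2>\alpha_1^2$. We obtain the following prices of stability.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
 & normal hypergraphs & all hypergraphs\\ \hline
equal sharing & $\Theta(k^{\gamma_\infty})$ & $k^{\max\{\gamma_2,\gamma_\infty\}}$, up to a factor $O(\log k)$\\
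arbitrary sharing & $\Theta(k^{\gamma_\infty})$ & $\Theta(k)$, if $\alpha_1<1$
\end{tabular}
\end{center}

\begin{itemize}
\item With equal sharing, the sum of the $p$-th powers of the perceived team values is a potential function, for an explicit $p$. Its maximizer is stable and within a factor $k^{\max\{\gamma_2,\gamma_\infty\}}/\alpha_1$ of optimal (Theorems~\ref{thm:potential} and~\ref{thm:upper}). Two constructions show that the exponent is best possible (Theorems~\ref{thm:tree} and~\ref{thm:locks}). If all teams have size exactly $k$, the price of stability is $\Theta(k^{\gamma_k})$.

\item On normal hypergraphs, unequal sharing does not change the exponent. For $\alpha_1=\alpha_2=\alpha$ and arbitrary sharing, the price of stability is exactly $1/\alpha$ for every $k$. Up to an arbitrarily small loss, the upper bounds also hold for every hypergraph once each player is replicated a suitable number of times (Theorem~\ref{thm:normal}). With neither equal sharing nor normality, linear growth returns for every $\alpha_1<1$ (Theorem~\ref{thm:linear}).

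\item Every convex contribution game with equal sharing and tight budgets has a pairwise equilibrium, and the price of stability of these games is exactly $2^{\gamma_2}$ (Theorem~\ref{thm:ccg}). Existence and the upper bound were proved in~\cite{ABH12} only for $\alpha_2=0$.
\end{itemize}

As an illustration, let $\alpha_1=\alpha_2=\frac12$ and suppose that sharing is equal. The price of stability tends to $1$ if all teams have size exactly $k$, and it is at most $2$ on normal hypergraphs. In general it grows roughly like $k^{0.263}$. Raising $\alpha_1$ to $1$ improves the bound for pairs from $\frac65$ to $\frac87$, but worsens the growth to roughly $k^{0.415}$.

The logarithmic gap in the table arises only when $\alpha_2>\alpha_1^2$, and we do not close it. Our upper bounds establish the existence of good stable outcomes. We do not claim polynomial-time algorithms for finding them.

\subsection{Related Work}

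The closest work is~\cite{ABH12} and its journal version~\cite{ABH17}, from which we take the utility model and the benchmark. Their bound for pairs is proved by following a sequence of deviations from the optimum and showing that at most two optimal edges are charged to any final edge. With larger teams, losses can compound over many rounds, which is why polynomial growth appears. Hoefer, Vaz, and Wagner~\cite{HVW18} study convergence in a class of coalition formation games that includes friendship matching. Kerkmann, Cramer, and Rothe~\cite{KCR23} study existence and complexity in a different model of altruistic coalition formation. Chen et al.~\cite{CKKS11} bound the inefficiency caused by partially altruistic players in non-cooperative games. We know of no earlier bounds on the price of stability with friendship utilities for teams of more than two.

For selfish players, the trade-off between approximate stability and welfare in matching is studied in~\cite{ADN13,FKS26}. Emek, Langner, and Wattenhofer~\cite{ELW11} find polynomial growth in a metric cost version, using a doubling construction similar in spirit to that of Theorem~\ref{thm:tree}. Optimizing a convex transform of the weights is also an established idea. Berman~\cite{Ber00} uses squared weights to guide local search for set packing. Echenique, Root, and Sandomirskiy~\cite{ERS24} show that convex transforms give approximately stable matchings when preferences are aligned, also in multi-sided markets, with exact stability in the limit. We show that with friendship a finite power, independent of the rewards, gives exact stability and the optimal exponent.

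Section~\ref{sec:general} relies on Scarf's lemma~\cite{Sca67}. Its use for proving existence of stable coalition structures, integral or fractional, is classical~\cite{KW82,AF03}. We apply it to teams equipped with discretized fictitious payoffs, which resemble the salaries of Crawford and Knoer~\cite{CK81}. For pairs and $\alpha_1=\alpha_2$, our sets of payoffs are those of a market with taxed transfers~\cite{DGJK20}. The new step is to choose these sets so that they certify both stability under friendship and high welfare. No payments are made in the actual game.

\section{Team Formation with Friendship Utilities}
\label{sec:equal}

We first describe blocking teams. For any player $u$ and team $T$, let $q_T^u=\sum_{v\in T}\alpha_{uv}r_T^v$ be the utility that $u$ derives from $T$. For members we have
\begin{equation}\label{eq:member}
q_T^u=\alpha_1r_T+(1-\alpha_1)r_T^u,\qquad\text{so}\qquad \alpha_1r_T\le q_T^u\le r_T\qquad(u\in T).
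\end{equation}
Let $M(S)$ be the set of teams of $M$ that meet $S$. By definition, $S\notin M$ blocks $M$ if and only if
\begin{equation}\label{eq:block}
q_S^u>\sum_{T\in M(S)}q_T^u\qquad\text{for all }u\in S.
\end{equation}
With equal sharing, all members of $T$ derive the same utility $q_T=(1+(|T|-1)\alpha_1)\,r_T/|T|$ from it. We call $q_T$ the \emph{value} of $T$. In constructions with equal sharing we will specify values instead of rewards.

\begin{lemma}\label{lem:outside}
If teams $S$ and $T$ meet and $u\in S\setminus T$, then $\alpha_2r_T\le q_T^u\le\alpha_1r_T$. With equal sharing, $\theta_{|T|}\,q_T\le q_T^u\le q_T$.
\end{lemma}

\begin{proof}
Some member of $T$ lies in $S$ and is adjacent to $u$. All other members of $T$ are at distance $1$ or $2$ from $u$. This gives the first claim. With equal sharing it gives $q_T^u\ge(\alpha_1+(|T|-1)\alpha_2)\,r_T/|T|=\theta_{|T|}q_T$, while $\alpha_1r_T\le q_T$ by~\eqref{eq:member}.
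\end{proof}

\subsection{Existence and Price of Anarchy}

By Lemma~\ref{lem:outside}, a deviating player counts its own dissolved team in full and the other dissolved teams at a discount. The following inequality converts this discount into a norm.

\begin{lemma}\label{lem:norm}
Let $0<\theta\le1$ and $p=1/\log_2(1+\theta)$. If $y_1\ge\dots\ge y_m\ge0$, then
\[
(y_1^p+\dots+y_m^p)^{1/p}\le y_1+\theta(y_2+\dots+y_m).
\]
\end{lemma}

\begin{proof}
As $p\ge1$, the function $y\mapsto(x^p+y^p)^{1/p}$ is convex. It agrees with $x+\theta y$ at $y=0$ and at $y=x$, so it is at most $x+\theta y$ for $0\le y\le x$. Apply this for $j=2,\dots,m$ with $x=(y_1^p+\dots+y_{j-1}^p)^{1/p}$ and $y=y_j$.
\end{proof}

\begin{theorem}\label{thm:potential}
In a game with equal sharing, let $\theta=\min_{S\in E}\theta_{|S|}$ and $p=1/\log_2(1+\theta)$. Every deviation of a blocking team strictly increases
\[
\Phi(M)=\sum_{T\in M}q_T^{\,p}.
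\]
Hence every maximizer of $\Phi$ is stable.
\end{theorem}

\begin{proof}
Let $S$ block $M$. If $M(S)$ is empty, then $q_S>0$ and we are done. Otherwise list $M(S)$ as $T_1,\dots,T_m$ in order of nonincreasing value, and choose $u\in S\cap T_1$. By~\eqref{eq:block} and Lemmas~\ref{lem:outside} and~\ref{lem:norm},
\[
q_S>q_{T_1}+\theta\sum_{j\ge2}q_{T_j}\ge\Big(\sum_jq_{T_j}^{\,p}\Big)^{1/p}.\qedhere
\]
\end{proof}

For the worst stable matching, the growth in $k$ is linear whatever the weights.

\begin{theorem}\label{thm:poa}
With arbitrary sharing the price of anarchy is at most $k/\alpha_1$. It is at least $k$ even with equal sharing.
\end{theorem}

\begin{proof}
Let $M$ be stable. Every $S\in M^*\setminus M$ has a member for which~\eqref{eq:block} fails, so $\alpha_1r_S\le\sum_{T\in M(S)}r_T$. This also holds for $S\in M^*\cap M$. Each $T\in M$ meets at most $k$ teams of $M^*$, so summing gives the upper bound. For the lower bound, take $k$ disjoint teams and one further team $Z$ containing a player from each, all of size $k$ and of the same positive value. Then $\{Z\}$ is stable.
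\end{proof}

\subsection{Upper Bound on the Price of Stability}

We now show that a maximizer of $\Phi$ has high welfare. The proof compares it with every subset of $M^*$.

\begin{theorem}\label{thm:upper}
With equal sharing, every maximizer $M$ of $\Phi$ satisfies
\[
w(M^*)\le\frac{k^{\max\{\gamma_2,\gamma_\infty\}}}{\alpha_1}\,w(M).
\]
If all teams have size exactly $k$, then $w(M^*)\le k^{\gamma_k}w(M)$.
\end{theorem}

\begin{proof}
For $A\subseteq M^*$, let $M(A)$ be the set of teams of $M$ that meet a team of $A$. Replacing $M(A)$ by $A$ gives a matching, so
\[
\sum_{S\in A}q_S^{\,p}\le\sum_{T\in M(A)}q_T^{\,p}.
\]
This is Hall's condition for a transportation problem. By the max-flow min-cut theorem, there are numbers $z_{ST}\ge0$ for $S\in M^*$ and $T\in M$, positive only if $S$ meets $T$, with $\sum_Tz_{ST}=q_S^{\,p}$ and $\sum_Sz_{ST}\le q_T^{\,p}$. For each $T$ at most $k$ of these numbers are positive. Subadditivity and then concavity of $z\mapsto z^{1/p}$ give
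\begin{equation}\label{eq:values}
\sum_{S\in M^*}q_S\ \le\ \sum_{T\in M}\sum_{S\in M^*}z_{ST}^{1/p}\ \le\ k^{1-1/p}\sum_{T\in M}q_T .
\end{equation}
Here $1-1/p=\max_{S\in E}\gamma_{|S|}\le\max\{\gamma_2,\gamma_\infty\}$, so the first claim follows from~\eqref{eq:member}. If all teams have size $k$, then values are proportional to rewards, and~\eqref{eq:values} is the second claim.
\end{proof}

\paragraph{Discussion}
For $k=2$ we recover the bound $\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}$ of~\cite{ABH12}, and see that it is achieved by any maximum-weight matching for the weights $r_e^{\,p}$. If $\alpha_1=\alpha_2$, then $\gamma_k=O(1/k)$. For teams of size exactly $k$ the price of stability is then $1+O(\frac{\log k}{k})$.

\subsection{Lower Bounds on the Price of Stability}

The two exponents in Theorem~\ref{thm:upper} have different causes, and we give a construction for each.

\subsubsection{Repeated Mergers of Large Teams}

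In the first construction teams merge two at a time, and each of about $\log_2k$ rounds loses part of the welfare.

\begin{theorem}\label{thm:tree}
For normal hypergraphs with equal sharing and teams of size exactly $k$, the price of stability is at least $k^{\max\{\gamma_k,\gamma_\infty\}}/(2e)$. It equals $k^{\gamma_k}$ if $k=2$, and also if $k$ is a power of two and $\alpha_1=\alpha_2$.
\end{theorem}

\begin{proof}
Let $h=\lfloor\log_2k\rfloor$ and take \emph{central} players $1,\dots,2^h$. For each dyadic interval $I=\{i2^j+1,\dots,(i+1)2^j\}$ of central players, where $0\le j\le h$, create a team $S_I$. It consists of $I$ and of $k-2^j$ \emph{private} players who belong to no other team. The incidence matrix is an interval matrix with unit rows appended. It is totally unimodular, so the hypergraph is normal. If $|I|=2^j$, give $S_I$ the value $v_j$, where
\[
v_0=1,\qquad v_{j+1}=(1+\eta_j+\ep)\,v_j,\qquad
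\eta_j=\frac{2^j\alpha_1+(k-2^j)\alpha_2}{1+(k-1)\alpha_1}\le1 .
\]

In a stable matching every central player $i$ is matched, as otherwise $S_{\{i\}}$ blocks. The intervals in use therefore partition the central players. Suppose there are at least two of them. A shortest one, $I$, of length $2^j$, is then used together with its dyadic sibling $I'$. Consider the team $S_{I\cup I'}$. Each of its members outside $S_I$ is adjacent to all of $I$ and at distance exactly $2$ from the private players of $S_I$. It thus derives utility $\eta_jv_j$ from $S_I$, and the same holds for $S_{I'}$. If $S_{I\cup I'}$ deviates, its central members lose $(1+\eta_j)v_j$ and its private members lose $2\eta_jv_j$. Both amounts are below $v_{j+1}$, so the team blocks, a contradiction.

The only stable matching hence consists of the team of the longest interval. Comparing it with the $2^h$ disjoint teams $S_{\{i\}}$ and letting $\ep\to0$ gives the lower bound $2^h/\prod_{j<h}(1+\eta_j)$.

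Put $\theta=\min\{\theta_k,\theta_\infty\}$. From $1+(k-1)\alpha_1\ge k\alpha_1$ we get $\eta_j\le\theta+2^j/k$, so
\[
\prod_{j<h}(1+\eta_j)\le(1+\theta)^h\prod_{j<h}(1+2^j/k)\le e\,(1+\theta)^h .
\]
Together with $2^h\ge k/2$, this proves the first claim. In the cases of the second claim, $2^h=k$ and $\eta_j=\theta_k$ for all $j<h$. The lower bound is then $k^{\gamma_k}$, which matches Theorem~\ref{thm:upper}.
\end{proof}

\subsubsection{Teams of Different Sizes}

If $\alpha_1=\alpha_2$, dissolving large teams wastes almost nothing, and the previous construction gives no growth. Dissolving two pairs can still waste a factor $2^{\gamma_2}$. The difficulty is to repeat this loss, since small teams that were displaced in an early round tend to form again later. We prevent this by adding a few large teams that absorb the displaced players, together with a chain of pairs that forces all of the large teams to form.

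\begin{theorem}\label{thm:locks}
For $k\ge4$, the price of stability with equal sharing is at least $\alpha_1k^{\gamma_2}/(4\log_2k)$.
\end{theorem}

\begin{proof}
Let $h=\lfloor\log_2(k-1)\rfloor$ and $\lambda=1+\theta_2+\ep$. Take a complete binary tree whose root has depth $0$ and whose leaves have depth $h$. For a tree node $x$ of depth $d$, create the following teams.
\begin{itemize}
\item If $x$ is not the root, create $P_x=\{a_x,b_x\}$ with value $\lambda^{-d}$. It belongs to \emph{layer} $2d$, and its \emph{handle} is $b_x$.
\item If $x$ has children $y$ and $y'$, create $Q_x=\{a_x,c_x,a_y,a_{y'}\}$ with value $(1+\theta_2+\ep/2)\lambda^{-d-1}$. It belongs to layer $2d+1$, and its handle is $c_x$.
\end{itemize}
The layers are numbered $1,\dots,2h$. For each layer $m$, add a player $g_m$ and a team $Z_m$ consisting of $g_m$ and all handles of that layer. Its size is at most $2^h+1\le k$. For $2\le m\le2h$, add the pair $K_m=\{g_{m-1},g_m\}$. Choose values with
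\[
1<q_{Z_1}<q_{K_2}<q_{Z_2}<\dots<q_{K_{2h}}<q_{Z_{2h}}<1+\ep .
\]

Let $M$ be stable. We show in three steps that $M$ contains every $Z_m$. We will use repeatedly that a team outside $M$ blocks if it meets no team of $M$, or if it meets only one and that one has smaller value. This follows from Lemma~\ref{lem:outside}, since all values are positive.

\paragraph{Step 1.} \emph{If $x$ is neither the root nor a leaf, $P_x$ is in layer $m$, and $Z_m\notin M$, then $Q_x\notin M$.}

Suppose $Q_x\in M$. Then $P_x\notin M$, so $b_x$ is unmatched. Thus $P_x$ meets only $Q_x$, which has smaller value, and $P_x$ blocks.

\paragraph{Step 2.} \emph{Let $2\le m\le 2h$. If $Z_1,\dots,Z_{m-2}\in M$ and $Z_{m-1},Z_m\notin M$, then $M$ contains no team of layer $m$.}

For odd $m$, this is Step~1 applied to layer $m-1$. Let $m=2d$, and suppose that $M$ contains a pair $P_y$ of layer $m$. Let $x$ be the parent of $y$ and let $y'$ be its sibling. Then $Q_x\notin M$, and we claim that $Q_x$ blocks.

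Apart from $Q_x$, player $a_x$ belongs only to teams of layers $m-2$ and $m-3$, or to none if $x$ is the root. Those teams meet $Z_{m-2}$ or $Z_{m-3}$, so $a_x$ is unmatched. Player $c_x$ is unmatched because $Z_{m-1}\notin M$. If $Q_{y'}$ exists, then it is not in $M$, by Step~1. Hence $M(Q_x)\subseteq\{P_y,P_{y'}\}$.

The only neighbors of $b_y$ are $a_y$ and the other members of $Z_m$. So each member of $Q_x$ other than $a_y$ is at distance $2$ from $b_y$, and derives utility exactly $\theta_2\lambda^{-d}$ from $P_y$. The same holds for $y'$. Every member of $Q_x$ therefore loses at most $(1+\theta_2)\lambda^{-d}$ in the deviation. This is less than the value of $Q_x$, which proves the claim.

\paragraph{Step 3.} \emph{Let $1\le m\le2h$. If $m=2h$ or $K_{m+1}\notin M$, then $Z_1,\dots,Z_m\in M$.}

We use induction on $m$. Let $m=1$. If $Z_1\notin M$, then the only team of $M$ that it can meet is the one in layer $1$, whose value is below $1$. So $Z_1$ would block.

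Now let $m\ge2$. If $Z_m\in M$, then $K_m\notin M$, and the statement for $m-1$ finishes the proof. Suppose that $Z_m\notin M$. Then $K_m\in M$. Indeed, otherwise $g_m$ would be unmatched, $K_m$ would meet at most one team of $M$, namely $Z_{m-1}$ or $K_{m-1}$, and it would block. It follows that $Z_{m-1}\notin M$. If $m\ge3$, it also follows that $K_{m-1}\notin M$, so $Z_1,\dots,Z_{m-2}\in M$ by induction. By Step~2 all handles of layer $m$ are unmatched. Thus $Z_m$ meets only $K_m$ and blocks, a contradiction.

\medskip
Taking $m=2h$, we see that $M$ contains all the teams $Z_m$. Every other team meets one of them, so $w(M)\le2h(1+\ep)/\alpha_1$ by~\eqref{eq:member}. The pairs at the leaves are disjoint, so $w(M^*)\ge(2/\lambda)^h$. Letting $\ep\to0$ gives the lower bound $\alpha_12^{h\gamma_2}/(2h)$. Finally, $k/2\le2^h\le k$ and $\gamma_2\le1$.
\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:tree}, and~\ref{thm:locks} together determine the exponent.

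\begin{corollary}
With equal sharing, the price of stability is $\Theta(k^{\gamma_\infty})$ if $\alpha_2\le\alpha_1^2$. If $\alpha_2>\alpha_1^2$, it is $O(k^{\gamma_2})$ and $\Omega(k^{\gamma_2}/\log k)$. It is bounded in $k$ if and only if $\alpha_1=\alpha_2=1$.
\end{corollary}

\section{Team Formation with Friendship and General Reward Sharing}
\label{sec:general}

We now allow arbitrary shares. Members may disagree about which of two teams is better, and improving deviations may cycle. We show that on normal hypergraphs Theorem~\ref{thm:tree} nevertheless describes the worst case, up to a constant. In this section we write
\[
\beta=\frac{\alpha_2}{\alpha_1},\qquad \sigma=\log_2(1+\beta)=1-\gamma_\infty,\qquad
C=\begin{cases}1&\text{if }\alpha_1=\alpha_2,\\ k^{\gamma_\infty}/\gamma_\infty&\text{if }\alpha_1>\alpha_2.\end{cases}
\]

\subsection{Admissible Contracts}

A \emph{contract} is a pair $(S,x)$ of a team and a vector $x\in\mathbb R^S_{\ge0}$ of fictitious payoffs. We write $x(A)=\sum_{u\in A}x_u$. We will look for an outcome that is stable when players compete selfishly for these payoffs. For this to be useful, a team must not be able to promise much more than its reward. At the same time, a team that blocks in the real game must be able to match the payoffs that its members already hold.

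\begin{definition}
If $\alpha_1=\alpha_2=\alpha$, a contract $(S,x)$ is {\bf admissible} if
\begin{equation}\label{eq:adm1}
x_u+\alpha\,x(S\setminus\{u\})\le q_S^u\qquad\text{for all }u\in S.
\end{equation}
If $\alpha_1>\alpha_2$, it is {\bf admissible} if
\begin{equation}\label{eq:adm2}
(1-\alpha_1+\alpha_1|A|)\,|A|^{\sigma}\min_{u\in A}x_u\le\sum_{u\in A}q_S^u\qquad\text{for all nonempty }A\subseteq S.
\end{equation}
\end{definition}

The second case needs an averaged counterpart of Lemma~\ref{lem:norm}.

\begin{lemma}\label{lem:average}
Let $0\le\beta<1$ and $\sigma=\log_2(1+\beta)$. If $s_1,\dots,s_m>0$ sum to $1$, then
\[
\sum_js_j^{\sigma}\big(\beta+(1-\beta)s_j\big)\ge1 .
\]
\end{lemma}

\begin{proof}
Equality holds if $\beta=0$ or $m=1$, so assume $0<\sigma<1$ and $m\ge2$. The sum equals $\sum_js_j\varphi(s_j)$, where $\varphi(s)=\beta s^{\sigma-1}+(1-\beta)s^\sigma$. The function $\varphi$ is convex in $\ln s$, and $\varphi(\frac12)=\varphi(1)=1$. On $(0,\frac12]$ it is therefore nonincreasing and at least $1$. This settles the case in which all $s_j\le\frac12$.

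Otherwise, say $s_1=\frac{1+t}2$ with $0<t<1$. Then $\varphi(s_j)\ge\varphi(1-s_1)$ for $j\ge2$, so the sum is at least $F(t)=s_1\varphi(s_1)+(1-s_1)\varphi(1-s_1)$. The binomial series gives
\[
F(t)=\sum_{i\ge0}b_it^{2i},\qquad b_i=2^{-\sigma}\left[2\beta\binom{\sigma}{2i}+(1-\beta)\binom{1+\sigma}{2i}\right].
\]
It converges absolutely on $[0,1]$ because $\sigma>0$. Extending $F$ by continuity, we have $F(0)=F(1)=1$. Hence $b_0=1$ and $\sum_{i\ge1}b_i=0$. For $i\ge1$ the coefficient $\binom{\sigma}{2i}$ is negative, and
\[
b_i=2^{-\sigma}\left|\binom{\sigma}{2i}\right|\left[\frac{(1-\beta)(1+\sigma)}{2i-1-\sigma}-2\beta\right].
\]
The bracket decreases with $i$ and is eventually negative. So for some $J\ge1$ we have $b_i\ge0$ when $1\le i<J$, and $b_i\le0$ when $i\ge J$. It follows that $F(t)-1=\sum_{i\ge1}b_i(t^{2i}-t^{2J})\ge0$.
\end{proof}

\begin{lemma}\label{lem:contracts}
Admissible contracts have the following properties.
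\begin{enumerate}
\item If $x(S)\le\alpha_1r_S$, then $(S,x)$ is admissible.
\item If $(S,x)$ is admissible, then $x(S)\le Cr_S$.
\item Let $M$ be a matching, and let $x\in\mathbb R_{\ge0}^V$ be zero on unmatched players. If $(T,x|_T)$ is admissible for all $T\in M$ and $S$ blocks $M$, then $(S,x|_S)$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat the two definitions in turn.

\paragraph{Case 1: $\alpha_1=\alpha_2=\alpha$.}
The left side of~\eqref{eq:adm1} is at most $x(S)$, and the right side is at least $\alpha r_S$. This proves the first part. Summing~\eqref{eq:adm1} over $u\in S$ and dividing by $1+\alpha(|S|-1)$ proves the second.

For the third part, fix $u\in S$. The left side of~\eqref{eq:adm1} splits into contributions from the teams $T\in M(S)$. A team containing $u$ contributes at most $x_u+\alpha\,x(T\setminus\{u\})\le q_T^u$. Any other team contributes at most $\alpha\,x(T)\le\alpha r_T\le q_T^u$, by the second part and Lemma~\ref{lem:outside}. The total is less than $q_S^u$ by~\eqref{eq:block}.

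\paragraph{Case 2: $\alpha_1>\alpha_2$.}
Fix a nonempty $A\subseteq S$, and put $n=|A|$ and $\tau=\min_{u\in A}x_u$. If $x(S)\le\alpha_1r_S$, then $q_S^u\ge n\tau$ for every $u\in A$. The right side of~\eqref{eq:adm2} is then at least $n^2\tau$, and the left side is at most $n^2\tau$. This proves the first part.

By~\eqref{eq:member}, $\sum_{u\in A}q_S^u\le(1-\alpha_1+\alpha_1n)r_S$. So every admissible contract satisfies
\begin{equation}\label{eq:weak}
n^\sigma\tau\le r_S .
\end{equation}
The $n$-th largest entry of $x$ is thus at most $n^{-\sigma}r_S$. The second part follows, since $\sum_{n=1}^kn^{-\sigma}\le k^{1-\sigma}/(1-\sigma)=C$.

For the third part we may assume $\tau>0$, so that all of $A$ is matched. Let $T_1,\dots,T_m$ be the teams of $M$ that meet $A$, and let $n_j=|A\cap T_j|$. By admissibility, the $n_j$ players of $A\cap T_j$ together derive utility at least $(1-\alpha_1+\alpha_1n_j)n_j^\sigma\tau$ from $T_j$. Each of the other $n-n_j$ players of $A$ derives at least $\alpha_2r_{T_j}\ge\alpha_2n_j^\sigma\tau$ from it, by Lemma~\ref{lem:outside} and by~\eqref{eq:weak} applied to $T_j$. Summing~\eqref{eq:block} over $u\in A$ and writing $s_j=n_j/n$, we obtain
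\begin{align*}
\sum_{u\in A}q_S^u
&\ge\tau\sum_jn_j^\sigma\big(1-\alpha_1+\alpha_1n_j+\alpha_2(n-n_j)\big)\\
&=\tau n^\sigma\Big[(1-\alpha_1)\sum_js_j^\sigma+\alpha_1n\sum_js_j^\sigma\big(\beta+(1-\beta)s_j\big)\Big].
\end{align*}
The first sum in the bracket is at least $1$ because $\sigma\le1$. The second is at least $1$ by Lemma~\ref{lem:average}. This gives~\eqref{eq:adm2}.
\end{proof}

\subsection{Price of Stability in Normal Hypergraphs and Replicated Games}

We use Scarf's lemma in the following standard form (see also~\cite{AF03,NV18}).

\begin{lemma}[Scarf~\cite{Sca67}]\label{lem:scarf}
Let $B$ be a $0/1$ matrix without zero columns, and let each row strictly rank the columns in which it has a $1$. The polytope $\{z\ge0:Bz\le\mathbf 1\}$ has a vertex $z$ with the following property. For every column $j$ there is a row $u$ with $B_{uj}=1$ and $(Bz)_u=1$ that ranks every column $l$ with $B_{ul}z_l>0$ at least as high as $j$.
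\end{lemma}

The \emph{$N$-fold replica} of a game has $N$ copies of each player. For each $S\in E$, every choice of one copy of each member of $S$ is a team, with the same rewards as $S$. The replica is itself a team formation game, with the social network defined by its own teams.

\begin{theorem}\label{thm:normal}
Consider a game with arbitrary reward sharing.
\begin{enumerate}
\item If $H$ is normal, there is a stable matching $M$ with $w(M)\ge\frac{\alpha_1}{C}\,w(M^*)$.
\item For any $H$ and $0<\ep<1$ there is a positive integer $N_0$ such that, whenever $N_0$ divides $N$, the $N$-fold replica has a stable matching with at least a $(1-\ep)\frac{\alpha_1}{C}$ fraction of the replica's optimal welfare.
\end{enumerate}
The price of stability on normal hypergraphs is $\Theta(k^{\gamma_\infty})$. For $\alpha_1=\alpha_2=\alpha$ it is exactly $1/\alpha$.
\end{theorem}

\begin{proof}
Fix $\ep$, and choose $\delta>0$ with $k\delta\le\ep\alpha_1r_S$ for all teams with $r_S>0$. Let the rows of $B$ be the players. Let its columns be the admissible contracts $(S,x)$ whose payoffs are multiples of $\delta$, each represented by the incidence vector of $S$. There are finitely many, by part~2 of Lemma~\ref{lem:contracts}. Player $u$ prefers contracts with larger $x_u$, breaks ties in favor of larger $q_S^u$, and breaks the remaining ties arbitrarily.

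Let $z$ be the vertex given by Lemma~\ref{lem:scarf}. It is rational. Let $N_0$ be the least common denominator of its entries, and let $N$ be a multiple of $N_0$. For each contract $(S,x)$, form $Nz_{(S,x)}$ copies of $S$ in the replica, and let their members hold that contract. Since $Bz\le\mathbf 1$, all these teams can be chosen disjoint. Call the resulting matching $M$. Give each matched player the payoff in its contract, and each unmatched player payoff $0$. Lemma~\ref{lem:scarf} implies the following.
\begin{quote}
$(*)$ For every column $(S,x)$ and every copy of $S$ in the replica, some member of that copy is matched and ranks its own contract at least as high as $(S,x)$.
\end{quote}

Suppose that a copy of $S$ blocks $M$, and let $x$ list the current payoffs of its members. Admissibility depends only on the rewards inside a team. So part~3 of Lemma~\ref{lem:contracts}, applied in the replica, shows that $(S,x)$ is a column. Every member $u$ that is matched, say in a copy of $T$, has the same payoff in $(S,x)$ as in its own contract. It also has $q_S^u>q_T^u$, by~\eqref{eq:block}. Hence it strictly prefers $(S,x)$, which contradicts $(*)$. Thus $M$ is stable.

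Next take any copy of a team $S$ with $r_S>0$, and again let $x$ list the current payoffs of its members. If $x(S)+k\delta\le\alpha_1r_S$, then $(S,x+\delta\mathbf 1)$ is a column, by part~1 of Lemma~\ref{lem:contracts}. This again contradicts $(*)$. Hence $x(S)\ge(1-\ep)\alpha_1r_S$. Summing over an optimal matching of the replica, we see that the total payoff is at least $(1-\ep)\alpha_1$ times the optimal welfare. By part~2 of the lemma, the total payoff is at most $Cw(M)$. This proves the second statement.

Now let $H$ be normal. The columns in the support of a vertex are linearly independent, so $z$ uses at most one contract for each team. It is therefore also a vertex of the polytope in the definition of normality. Hence it is integral, and we may take $N=1$. There are finitely many matchings, so one of them works for arbitrarily small $\ep$. This proves the first statement.

\medskip\noindent
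\textbf{Tightness.} Theorem~\ref{thm:tree} gives the lower bound $\Omega(k^{\gamma_\infty})$. For $\alpha_1=\alpha_2=\alpha$, take a star with edges $e_0,\dots,e_m$. Edge $e_j$ gives $2^{-j}$ to its leaf and $\alpha(1-2^{-j})+j\ep$ to the center. The empty matching is blocked by $e_0$. If $e_{j+1}$ replaces $e_j$, the utility of the center rises by $\ep$, and that of the new leaf rises by $2^{-j-1}(1-\alpha)^2+\alpha\ep$. So $\{e_m\}$ is the only stable matching. Its welfare tends to $\alpha$ as $m\to\infty$ with $m\ep\to0$, whereas $\{e_0\}$ has welfare $1$.
\end{proof}

\subsection{Price of Stability in General Hypergraphs}

With unequal shares and an odd cycle, a wasteful team can be the only way to achieve stability.

\begin{theorem}\label{thm:linear}
If $\alpha_1<1$, the price of stability with arbitrary hypergraphs and arbitrary sharing lies between $\alpha_1k/(1+\alpha_1)$ and $k/\alpha_1$.
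\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:poa}. For the lower bound, take a triangle on players $0,1,2$, in which edge $\{i,i+1\}$ gives $\frac23$ to $i$ and $\frac13$ to $i+1$, with indices modulo $3$. Add $k-1$ disjoint pairs of new players, each with total reward $1$. Add a team $Z$ consisting of player $0$ and one player of each new pair, with total reward $1/\alpha_1$ shared equally.

Every matching without $Z$ is unstable. If it contains no edge of the triangle, then any such edge blocks. If it contains $\{i,i+1\}$, then $\{i+1,i+2\}$ blocks, as both of its members gain $(1-\alpha_1)/3$. On the other hand, $\{Z,\{1,2\}\}$ is stable: every other team has total reward $1$ and contains a member of $Z$, who derives more than $1$ from $Z$. The best stable matching thus has welfare $1+1/\alpha_1$, while $w(M^*)\ge k$.
\end{proof}

\section{Convex Contribution Games with Tight Budgets}
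\label{sec:ccg}

When budgets are tight, unmatched players must still put their effort somewhere. As observed in~\cite{ABH12}, two partners may then both gain by leaving each other for two unmatched neighbors, so a stable matching need not give a pairwise equilibrium. We use the profile proposed there, in which unmatched players spread their effort evenly, but we build it from a maximizer of $\Phi$. The exponent $p$ that prevents two edges from merging into one also prevents one edge from splitting into two.

\begin{theorem}\label{thm:ccg}
For all friendship weights with $\alpha_1>0$, every convex contribution game with equal sharing and tight budgets has a pairwise equilibrium. The price of stability of these games is exactly $\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}$.
\end{theorem}

\begin{proof}
Rescale the arguments of the reward functions so that all budgets are $1$, and let $\rho_e=f_e(1,1)$. Put $\theta=\theta_2$ and $p=1/\log_2(1+\theta)$. Among the matchings that maximize $\sum_{e\in M}\rho_e^{\,p}$, choose $M$ maximal under inclusion. Then no two unmatched players are adjacent. By Theorem~\ref{thm:potential}, $M$ is stable in the matching game in which both endpoints of $e$ receive $\rho_e$. Let $s$ be the profile in which matched players spend everything on their edge of $M$, and unmatched players divide their budgets evenly. Each edge of $M$ yields $\rho_e$, and all other edges yield $0$.

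Convexity in each argument gives $f_e(x,y)\le\rho_exy$, with equality at $s$. Utilities are nondecreasing in all edge rewards. It therefore suffices to show that $s$ is a pairwise equilibrium when $f_e(x,y)=\rho_exy$. In that game, the utilities after any deviation are an average of the utilities after \emph{pure} deviations, in which each deviator uses a single edge. Likewise, the welfare of any profile is an average of welfares of matchings. The upper bound on the price of stability will thus follow from Theorem~\ref{thm:upper} with $k=2$.

Divide all utilities by $1+\alpha_1$. Player $v$ then gives weight $\kappa_v(ux)=(\alpha_{vu}+\alpha_{vx})/(1+\alpha_1)\le1$ to the reward of edge $ux$, and weight $1$ to its own edges. Suppose that $uw\in M$ and that $u$ moves to another edge $ux$, while $x$ keeps its strategy. This edge yields $t_{ux}=\rho_{ux}/\deg(x)$ if $x$ is unmatched, and $t_{ux}=0$ otherwise. If $x$ is unmatched, then $\rho_{ux}\le\rho_{uw}$ by the choice of $M$. In either case,
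\begin{equation}\label{eq:solo}
t_{ux}\le\rho_{uw}/\deg(x).
\end{equation}
So no matched player gains by moving alone. An unmatched player who moves alone changes no reward. For each pair $u,v$, we now show that one of $U_u$, $U_v$, and $U_u+U_v$ is increased by no pure deviation of the pair. By averaging, this excludes all improving deviations.

\paragraph{Case 1: $u$ and $v$ are not adjacent.}
The two moves affect different edges, so their effects add. If $u$ moves from $uw\in M$ to $ux$, then $U_u+U_v$ changes by
\[
(1+\kappa_v(ux))\,t_{ux}-(1+\kappa_v(uw))\,\rho_{uw}.
\]
If $\deg(x)\ge2$, this is at most $0$ by~\eqref{eq:solo}. If $\deg(x)=1$, then $x$ is at least as far from $v$ as $w$ is. So $\kappa_v(ux)\le\kappa_v(uw)$, and the change is again at most $0$. Moves of $v$ are symmetric.

\paragraph{Case 2: $uv$ is an edge outside $M$.}
By stability of $M$, one of the two players, say $v$, does not gain when both move to $uv$. In every other pure deviation $uv$ yields nothing, and the effects of the two moves add. The move of $v$ does not increase $U_v$. The move of $u$ can create a reward only if it goes from some $uw\in M$ to an edge $ux$ with $x\ne v$. In that case $\kappa_v(uw)\ge\theta$ and $\kappa_v(ux)\le2\theta$, with $\kappa_v(ux)=\theta$ if $\deg(x)=1$. By~\eqref{eq:solo},
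\[
\kappa_v(ux)\,t_{ux}\le\theta\rho_{uw}\le\kappa_v(uw)\,\rho_{uw}.
\]
So this move does not increase $U_v$ either.

\paragraph{Case 3: $uv\in M$.}
If either player leaves $uv$, then $U_u+U_v$ loses $2\rho_{uv}$. A move of $u$ to $ux$ recovers $(1+\kappa_v(ux))\,t_{ux}$, which is $0$ if $x$ is matched. For unmatched $x$ it equals $(1+\theta)\rho_{ux}$ if $\deg(x)=1$, and is at most $\rho_{ux}$ if $\deg(x)\ge2$. Recall that $\rho_{ux}\le\rho_{uv}$ for unmatched $x$. Hence at most $2\rho_{uv}$ is recovered if at most one player moves to an unmatched neighbor, or if both move to the same one. If they move to distinct unmatched neighbors $x$ and $y$, then $\rho_{ux}^{\,p}+\rho_{vy}^{\,p}\le\rho_{uv}^{\,p}$ by the choice of $M$. The amount recovered is at most
\[
(1+\theta)(\rho_{ux}+\rho_{vy})\le2^{1/p}\cdot2^{1-1/p}\big(\rho_{ux}^{\,p}+\rho_{vy}^{\,p}\big)^{1/p}\le2\rho_{uv}.
\]
Thus $s$ is a pairwise equilibrium.

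\medskip\noindent
\textbf{Tightness.} Take a path with three edges and $f_e(x,y)=\rho_exy$. Let $\rho_e=1$ on the outer edges and $\rho_e=1+\theta+\ep$ on the middle edge. The two end players have no choice. In a pure profile, each inner player has utility $1+\theta+\ep$ if both use the middle edge, and at most $1+\theta$ otherwise. Unless they already spend everything on the middle edge, both therefore gain by doing so. The price of stability is at least $2/(1+\theta+\ep)$, which tends to the stated bound as $\ep\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF03} R.~Aharoni and T.~Fleiner. On a lemma of Scarf. \emph{J. Combin. Theory Ser. B}, 87, 2003.

\bibitem{ABH12} E.~Anshelevich, O.~Bhardwaj, and M.~Hoefer. Friendship, altruism, and reward sharing in stable matching and contribution games. arXiv:1204.5780, 2012.

\bibitem{ABH17} E.~Anshelevich, O.~Bhardwaj, and M.~Hoefer. Stable matching with network externalities. \emph{Algorithmica}, 78, 2017.

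\bibitem{ADN13} E.~Anshelevich, S.~Das, and Y.~Naamad. Anarchy, stability, and utopia: Creating better matchings. \emph{Auton. Agents Multi-Agent Syst.}, 26, 2013.

\bibitem{AH12} E.~Anshelevich and M.~Hoefer. Contribution games in networks. \emph{Algorithmica}, 63, 2012.

\bibitem{Ber00} P.~Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. \emph{Nordic J. Comput.}, 7, 2000.

\bibitem{BGV97} E.~Boros, V.~Gurvich, and A.~Vasin. Stable families of coalitions and normal hypergraphs. \emph{Math. Social Sci.}, 34, 1997.

\bibitem{CKKS11} P.-A.~Chen, B.~de Keijzer, D.~Kempe, and G.~Sch\"afer. The robust price of anarchy of altruistic games. arXiv:1112.3680, 2011.

\bibitem{CK81} V.~Crawford and E.~Knoer. Job matching with heterogeneous firms and workers. \emph{Econometrica}, 49, 1981.

\bibitem{DGJK20} A.~Dupuy, A.~Galichon, S.~Jaffe, and S.~D.~Kominers. Taxation in matching markets. \emph{Internat. Econom. Rev.}, 61, 2020.

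\bibitem{ERS24} F.~Echenique, J.~Root, and F.~Sandomirskiy. Stable matching as transport: A welfarist perspective on market design. arXiv:2402.13378, 2024.

\bibitem{ELW11} Y.~Emek, T.~Langner, and R.~Wattenhofer. The price of matching selfish vertices. arXiv:1112.4632, 2011.

\bibitem{FS88} J.~Farrell and S.~Scotchmer. Partnerships. \emph{Quart. J. Econom.}, 103, 1988.

\bibitem{FKS26} I.~Fernandez Abad, S.~Klumper, and G.~Sch\"afer. Beyond stability: Improved efficiency guarantees for $\alpha$-stable matchings. arXiv:2607.17949, 2026.

\bibitem{HVW18} M.~Hoefer, D.~Vaz, and L.~Wagner. Dynamics in matching and coalition formation games with structural constraints. \emph{Artificial Intelligence}, 262, 2018.

\bibitem{KW82} M.~Kaneko and M.~Wooders. Cores of partitioning games. \emph{Math. Social Sci.}, 3, 1982.

\bibitem{KCR23} A.~M.~Kerkmann, S.~Cramer, and J.~Rothe. Altruism in coalition formation games. arXiv:2301.05674, 2023.

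\bibitem{Lov72} L.~Lov\'asz. Normal hypergraphs and the perfect graph conjecture. \emph{Discrete Math.}, 2, 1972.

\bibitem{NV18} T.~Nguyen and R.~Vohra. Near-feasible stable matchings with couples. \emph{Amer. Econom. Rev.}, 108, 2018.

\bibitem{Sca67} H.~Scarf. The core of an $N$ person game. \emph{Econometrica}, 35, 1967.

\end{thebibliography}
\end{document}
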